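# GENERIC EXISTENCE AND WELL-POSEDNESS FOR NONCONVEX MULTIPLE INTEGRALS IN HÖLDER TOPOLOGIES

Claude

*Autonomous unpublished manuscript*

Zaslavski's generic existence theorems use topologies that control no derivative of the integrand with respect to the independent variable $t$. We ask how many such derivatives may be controlled. We consider scalar Dirichlet problems on a bounded Lipschitz domain in $\mathbb R^m$, $m\ge2$, with a $C^2$ integrand of controlled quadratic growth. We add a term $\langle a(t),\nabla x\rangle$, where $a$ lies in the closure of the smooth fields in $C^r$. For $m=2$, each such problem generically has a unique solution if and only if $r<2$, but each is generically well-posed if and only if $r\le1$. For $m\ge3$, both statements hold if and only if $r<1$. When the whole integrand is perturbed and $m=2$, both hold if and only if $r<2$.

## 1. Introduction

Tonelli's direct method requires convexity of the integrand in the gradient variable, and without convexity a minimizer may fail to exist. Zaslavski discovered that this failure is exceptional. In suitable complete metric spaces of integrands, a generic problem has a unique solution and is well-posed (see [10, 15, 16] and the survey and extensions in [17]).

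Some of the spaces in [17, Section 4] consist of integrands $f(t,x,u)$ with $k$ derivatives in the state $x$ and the control $u$, and their topology controls these derivatives. None of them controls a modulus of continuity in $t$. The perturbation in [17, Lemma 7.1] is adapted to an almost optimal pair, and such a pair may oscillate arbitrarily fast.

Related results also use rough perturbations. The principles of Ekeland and Lebourg [7] and Stegall [14] give generic existence after a term $\langle a(t),\nabla x\rangle$ with $a\in L^2$ is added. Domínguez Corella and Wachsmuth [6] use coefficients in $L^\infty$ for affine control problems. Under structural assumptions, Cellina and Mariconda [4] and Celada and Perrotta [3] obtain existence for a dense set of continuous potentials.

In this paper we study perturbations that are small in $C^r$. We treat scalar multiple integrals with $\nabla x=u$ and with $C^2$ integrands of controlled quadratic growth. The table lists the exponents $r$ for which a property is generic for every such problem.

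| Perturbation | Property | $m=2$ | $m\ge3$ |
|---|---|---|---|
| linear | existence and uniqueness | exactly $r<2$ | exactly $r<1$ |
| linear | well-posedness | exactly $r\le1$ | exactly $r<1$ |
| whole integrand | either property | exactly $r<2$ | true for $r<1$, false for $r\ge2$ |

Thus generic existence and generic well-posedness, which come together in [17], separate in the plane for $1<r<2$. We do not decide the range $1\le r<2$ in the last entry, and we do not treat vector-valued unknowns.

The idea of the proof is as follows. A small $C^r$ perturbation can reward an oscillation of wavelength $\ell$ by an amount of order $\ell^r$. We smooth a relaxed minimizer at a scale $L$, at a cost of order $L^2$. This produces a field of norms that records in which directions the gradient can be changed cheaply. In every dimension, oscillations with $\ell$ slightly smaller than $L^2$ fit this field. In the plane they can be bent along curves, and $\ell$ can be almost as large as $L$ wherever the integrand lies above its convex envelope. For $m\ge3$, a contact structure can prevent this.

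Several ingredients have known sources. Lemma 3.1 is a category argument of the kind used for monotone operators [13]. Comparison with translates underlies the stress regularity theorem of Carstensen and Müller [2]. Lemma 4.1 rests on the fact that scalar problems become convex when functions are replaced by their subgraphs [1]. The metric in Section 6 is in the spirit of [11], and Section 8 uses the simplest commutator estimate of Hörmander's type [9].

## 2. Variational problems with multiple integrals

Let $m\ge2$, let $\Omega\subset\mathbb R^m$ be a bounded Lipschitz domain, and let $\theta^*\in W^{1,2}(\Omega)$. Set $\mathcal X=\theta^*+W_0^{1,2}(\Omega)$. We write $\operatorname{mes}$ for Lebesgue measure, $\|\cdot\|_p$ for the $L^p$ norm, and $D(t,R)$ for an open Euclidean ball.

Put $w=(x,u)\in\mathbb R\times\mathbb R^m$. An integrand $f\in C^2(\bar\Omega\times\mathbb R\times\mathbb R^m)$ is called *regular* if, for some $c,C>0$,

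$$f(t,x,u)\ge c|u|^2-C(1+|x|),\tag{2.1}$$

$$|\partial_t^i\partial_w^jf(t,w)|\le C(1+|w|)^{2-j},\qquad i+j\le2.\tag{2.2}$$

No convexity is assumed.

Let $r\ge0$ be real and let $k\ge0$ be an integer. For noninteger $r$, the symbol $C^r$ refers to the Hölder norm. A *smooth perturbation* is a function

$$g(t,x,u)=\langle a(t),u\rangle+\gamma(t,x,u),$$

where $a$ and $\gamma$ are smooth and bounded together with each of their derivatives. Denote by $\mathcal M_k^r$ the completion of the set of smooth perturbations in the norm

$$\|g\|=\|a\|_{C^r}+\|\gamma\|_{C^r}+\sup_t\|\gamma(t,\cdot,\cdot)\|_{C^k}.$$

Denote by $\mathcal L^r$ its closed subspace on which $\gamma=0$. The letter $\mathcal G$ stands for either space.

For a regular $f$ and $g\in\mathcal G$, set $f_g=f+g$ and consider the problem

$$I_g(x)=\int_\Omega f_g(t,x(t),\nabla x(t))\,dt\longrightarrow\min,\qquad x\in\mathcal X.\tag{$P_g$}$$

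Let $V(g)=\inf I_g$. We call $(P_g)$ *well-posed* if it has a unique solution $x_g$, and $x_j\to x_g$ in $W^{1,2}$ whenever $g_j\to g$ in $\mathcal G$ and $I_{g_j}(x_j)-V(g_j)\to0$. A property holds for *generic* $g$ if it holds on a dense $G_\delta$ subset of $\mathcal G$. This subset may depend on $f$ and $\theta^*$.

**Theorem 2.1.** *Let $f$ be regular.*

(1) *If $r<1$, or if $m=2$ and $r=1$, then $(P_g)$ is well-posed for generic $g\in\mathcal L^r$.*

(2) *If $m=2$ and $r<2$, then $(P_g)$ has a unique solution for generic $g\in\mathcal L^r$.*

**Theorem 2.2.** *Let $f$ be regular. If $r<1$, or if $m=2$ and $r<2$, then $(P_g)$ is well-posed for generic $g\in\mathcal M_k^r$.*

**Theorem 2.3.** *Let $\theta^*=0$. In each of the following cases there is a regular $f$ for which the stated conclusion holds for all $g$ in a neighborhood of zero in $\mathcal G$.*

(1) *If $r\ge2$ and $\mathcal G$ is $\mathcal L^r$ or $\mathcal M_k^r$, then $(P_g)$ has no solution.*

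(2) *If $m\ge3$, $r\ge1$, and $\mathcal G=\mathcal L^r$, then $(P_g)$ has no solution.*

(3) *If $m=2$, $r>1$, and $\mathcal G=\mathcal L^r$, then $(P_g)$ has a minimizing sequence whose gradients do not converge in measure.*

The integrands in (1) and (2) are $C^\infty$. The one in (3) is only claimed to be $C^2$.

## 3. A generic stability property

Let $F_g$ be the convex envelope of $f_g$ in $u$, and let $\bar I_g$ be the corresponding functional. Set

$$E_g=\bar I_g-V(g),\qquad S(g)=\{x\in\mathcal X:E_g(x)=0\},\qquad \mathcal C_g=\{(t,x,u):f_g=F_g\}.$$

A *pair* $(x,\nu)$ consists of $x\in\mathcal X$ and a measurable family of probability measures $\nu_t$ on $\mathbb R^m$ with barycenters $\nabla x(t)$ and $\iint|u|^2\,d\nu_t\,dt<\infty$. Its energy is

$$J_g(x,\nu)=\iint f_g(t,x(t),u)\,d\nu_t(u)\,dt\ge\bar I_g(x).$$

The pair is *optimal* if $J_g(x,\nu)=V(g)$. We use the following standard facts on relaxation and Young measures ([8, Chapter X], [5, Chapter 9], [12]).

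**(R1)** The function $F_g$ is continuous, $\bar I_g$ is weakly lower semicontinuous, and $\min_{\mathcal X}\bar I_g=V(g)$. Hence $x$ solves $(P_g)$ if and only if $x\in S(g)$ and $(t,x(t),\nabla x(t))\in\mathcal C_g$ a.e.

**(R2)** Every minimizing sequence of $I_g$ has a subsequence whose weak limit and gradient Young measure form an optimal pair. Every $x\in S(g)$ belongs to an optimal pair. For an optimal pair, $x\in S(g)$ and $(t,x(t),u)\in\mathcal C_g$ for a.e. $t$ and $\nu_t$-a.e. $u$.

By (2.1) and (2.2), a convex combination that realizes $F_g(t,w)$ has first moment at most $C(1+|w|)$. Therefore, for $g,g'$ in a bounded set,

$$|f_g-f_{g'}|+|F_g-F_{g'}|\le C\|g-g'\|(1+|w|).\tag{3.1}$$

It follows that $V$ is continuous. Also, if $g_j\to g$ and $x_j\in S(g_j)$, then $\{x_j\}$ is bounded in $W^{1,2}$ and its weak limit points lie in $S(g)$.

Let $\kappa>0$. We call $g$ *$\kappa$-stable* if there is $C$ such that

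$$\int_\Omega\langle\psi,\nabla x-\nabla x'\rangle\,dt\le\kappa+C\|\psi\|_{C^r}\big(E_g(x)+E_g(x')\big)\tag{3.2}$$

for all $x,x'\in\mathcal X$ and all $\psi\in C_c^\infty(\Omega;\mathbb R^m)$ with $|\psi|\le1$.

**Lemma 3.1.** *For each $\kappa>0$ there is an open dense set $\mathcal O_\kappa\subset\mathcal G$ of $\kappa$-stable perturbations. Each of its points has a neighborhood $\mathcal U$ such that $\|\nabla x-\nabla x'\|_1\le\kappa$ for all $x,x'\in\bigcup_{g\in\mathcal U}S(g)$.*

*Proof.* Let $\{x_i\}$ be dense in $\mathcal X$. Let $A_i$ be the set of all $g$ for which some $x\in S(g)$ satisfies $\|\nabla x-\nabla x_i\|_1\le\kappa/2$. These sets are closed and cover $\mathcal G$. By Baire's theorem, $\mathcal O_\kappa=\bigcup_i\operatorname{int}A_i$ is dense.

Suppose that $A_i$ contains the closed ball of radius $R$ about $g$. Given $\psi\ne0$ as in (3.2), put $\epsilon=R/\|\psi\|_{C^r}$. Choose $z\in S(g-\epsilon\langle\psi,u\rangle)$ with $\|\nabla z-\nabla x_i\|_1\le\kappa/2$. For every $x\in\mathcal X$,

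$$E_g(z)-\epsilon\int\langle\psi,\nabla z\rangle\le E_g(x)-\epsilon\int\langle\psi,\nabla x\rangle.$$

Since $E_g(z)\ge0$,

$$\int\langle\psi,\nabla x-\nabla x_i\rangle\le\kappa/2+R^{-1}\|\psi\|_{C^r}E_g(x).$$

Adding the same inequality for $x'$ and $-\psi$ gives (3.2). For $x\in S(g)$, the inequality gives $\|\nabla x-\nabla x_i\|_1\le\kappa/2$. Thus we may take $\mathcal U=\operatorname{int}A_i$. □

For an optimal pair, define

$$s(t)=\int|u-\nabla x(t)|\,d\nu_t(u),\qquad s_*(t)=\operatorname{dist}\big((t,x(t),\nabla x(t)),\mathcal C_g\big).$$

The next result is proved in Sections 4–6. It is essential that $C_0$ does not depend on $g$.

**Proposition 3.2.** *There is $C_0=C_0(m,r)$ with the following property. Let $g$ be smooth and $\kappa$-stable, let $(x,\nu)$ be optimal, and let $0<\delta<1$.*

(1) *If $r<1$, or if $m=2$ and $r=1$, then $\delta\operatorname{mes}\{s>\delta\}\le C_0\kappa$.*

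(2) *If $m=2$ and $r<2$, then $\delta\operatorname{mes}\{s_*>\delta\}\le C_0\kappa$.*

## 4. Preliminary results on smoothing

In Sections 4–6, we fix $g$ and $(x,\nu)$ as in Proposition 3.2. Since $f_g$ is regular, we call it $f$ and omit $g$ from the notation.

Fix a connected open set $O\Subset\Omega$ and functions $\chi,\chi_1\in C_c^\infty(\Omega;[0,1])$ with $\chi=1$ near $\bar O$ and $\chi_1=1$ near $\operatorname{supp}\chi$. The parameter $L$ runs through the sufficiently small negative powers of 2. Constants $C$ do not depend on $L$, and $o(1)$ refers to $L\to0$.

Choose $\tilde x\in\mathcal X$, smooth near $\operatorname{supp}\chi_1$, with $\|\tilde x-x\|_{W^{1,2}}\le L^{m+2}$. Let $\tilde\nu_t$ be the translate of $\nu_t$ with barycenter $\nabla\tilde x(t)$. Put

$$\Psi(\lambda)=\frac1{1+e^{-\lambda}},\qquad \rho(z)=c_LL^{-m}\big(e^{-|z|/L}-e^{-1/\sqrt L}\big)_+,$$

where $c_L$ makes $\int\rho=1$. Then $\Psi'$ is even and $|\Psi''|\le\Psi'\le1/4$. The kernel $\rho$ vanishes for $|z|\ge\sqrt L$, and

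$$\int|z|^2\rho\le CL^2,\qquad \int|\nabla\rho|\le C/L,\qquad |\nabla\rho|\le\rho/L+L^2.\tag{4.1}$$

**Lemma 4.1.** *There are $\lambda\in[0,1]$ and a pair $(y,\mu)$ with $J(y,\mu)\le V+CL^2$ such that $y$ is smooth in $O$ and, for $t\in O$,*

$$\int\rho(t'-t)\,\Psi\Big(\frac{y(t)-\tilde x(t')}L\Big)dt'=\Psi(\lambda),\tag{4.2}$$

$$\mu_t=\int\omega(t,t')\,\tilde\nu_{t'}\,dt',\qquad \omega(t,t')=\frac{\rho(t'-t)}{Z(t)}\,\Psi'\Big(\frac{y(t)-\tilde x(t')}L\Big).\tag{4.3}$$

*Here $Z(t)>0$ is determined by $\int\omega(t,t')\,dt'=1$.*

*Proof.* For $|z|\le\sqrt L$, the map $T_z(t)=t+\chi(t)z$ is a diffeomorphism of $\Omega$. Let $x^z=\tilde x\circ T_z$, and let $\nu_t^z$ be the image of $\tilde\nu_{T_z(t)}$ under $u\mapsto DT_z(t)^\top u$. For $\zeta\in\mathbb R$, let $\mathcal J(z,\zeta)$ be the energy of the pair formed by $x^z+\zeta\chi_1$ and the translate of $\nu^z$ by $\zeta\nabla\chi_1$.

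After the substitution $t'=T_z(t)$, condition (2.2) bounds the second derivatives of $\mathcal J$ by $C(1+\zeta^2)$. Also $\mathcal J(0,0)\le V+CL^2$. Since $\rho$ and $\Psi'$ are even, Taylor's formula gives

$$\iint\mathcal J(z,L\lambda)\,\rho(z)\Psi'(\lambda)\,dz\,d\lambda\le V+CL^2.\tag{4.4}$$

For $\lambda\in\mathbb R$ and $t$ in the interior of $\{\chi_1=1\}$, define $y_\lambda(t)$ and a probability measure $\mu_t^\lambda$ by

$$\int\Psi\Big(\frac{y_\lambda-x^z}L\Big)\rho(z)\,dz=\Psi(\lambda),\qquad \mu_t^\lambda=\frac1{Z_\lambda}\int\Psi'\Big(\frac{y_\lambda-x^z}L\Big)\nu_t^z\,\rho(z)\,dz,$$

where $Z_\lambda$ is the normalizing factor. By the implicit function theorem, $y_\lambda$ is smooth and $\mu_t^\lambda$ has barycenter $\nabla y_\lambda(t)$. Moreover, $\lambda\mapsto y_\lambda(t)$ is a bijection of $\mathbb R$ with derivative $L\Psi'(\lambda)/Z_\lambda$.

Outside $\operatorname{supp}\chi$, put $y_\lambda=\tilde x+L\lambda\chi_1$ and translate $\tilde\nu$ accordingly. The two definitions agree on the overlap, so $(y_\lambda,\mu^\lambda)$ is a pair. For $t$ in the first region, the substitution $\zeta=y_\lambda(t)$ yields

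$$\iint f(t,y_\lambda,u)\,d\mu_t^\lambda\,\Psi'(\lambda)\,d\lambda=\iiint f(t,\zeta,u)\,d\nu_t^z\,\Psi'\Big(\frac{\zeta-x^z}L\Big)\rho(z)\,\frac{d\zeta}L\,dz.$$

Hence $\int J(y_\lambda,\mu^\lambda)\Psi'(\lambda)\,d\lambda$ equals the left side of (4.4). Every pair has energy at least $V$, so some $\lambda\in[0,1]$ satisfies $J(y_\lambda,\mu^\lambda)\le V+CL^2$. □

For $t\in O$, define a norm on $\mathbb R^m$ by

$$N_t(v)=\int|\langle u-\nabla y(t),v\rangle|\,d\mu_t(u)+L|v|.$$

It is locally Lipschitz in $t$. Set

$$\|N_t\|=\max_{|v|=1}N_t(v),\qquad \Pi_t=\{p:\langle p,v\rangle\le N_t(v)\ \text{for all }v\},\qquad j(t)=(t,y(t),\nabla y(t)).$$

By Lemma 4.1, (2.1), and the Poincaré inequality,

$$\int_O\|N_t\|\,dt\le C.\tag{4.5}$$

**Lemma 4.2.** *We have $|\nabla Z|\le C/L$ in $O$. For fixed $K$, the following estimates hold where $Z>1/(4K)$, with $C$ depending on $K$:*

$$|\nabla_t\omega|\le C\omega/L+CL^2,\tag{4.6}$$

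$$|\partial_vj|+|\partial_v\log Z|+|\nabla_tN_t(v)|\le CN_t(v)/L,\tag{4.7}$$

$$\operatorname{dist}(j(t),\mathcal C)\le m\|N_t\|+C\sqrt L.\tag{4.8}$$

*Proof.* Differentiating (4.2) and using (4.1), we get $Z|\nabla y|\le C$. Differentiating $Z=\int\rho\Psi'\,dt'$ then gives $|\nabla Z|\le C/L$, and (4.6) follows from (4.1).

Since $\int\nabla_t\omega\,dt'=0$ and the Hessian of $y$ is symmetric,

$$\partial_v\nabla y=\nabla\langle\nabla y,v\rangle=\iint\nabla_t\omega(t,t')\,\langle u-\nabla y(t),v\rangle\,d\tilde\nu_{t'}(u)\,dt'.$$

By (4.6), this vector has length at most $CN_t(v)/L$. Together with $|\nabla y|\le C$ and $|v|\le N_t(v)/L$, this bounds $\partial_vj$. Next,

$$|\nabla_tN_t(v)|\le\iint|\nabla_t\omega|\,|\langle u-\nabla y,v\rangle|\,d\tilde\nu_{t'}\,dt'+|\partial_v\nabla y|\le CN_t(v)/L.$$

If we write $t'=t+z$ before differentiating $Z$, we obtain

$$\partial_vZ=\frac1L\int\rho(z)\,\Psi''\Big(\frac{y(t)-\tilde x(t+z)}L\Big)\langle\nabla y(t)-\nabla\tilde x(t+z),v\rangle\,dz.$$

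By $|\Psi''|\le\Psi'$ and Jensen's inequality, $|\partial_vZ|\le ZN_t(v)/L$. This proves (4.7).

To prove (4.8), average the distance from $j(t)$ to the points $(t',x(t'),u)\in\mathcal C$ with respect to $\omega(t,t')\,d\nu_{t'}\,dt'$. Since $\omega\le CL^{-m}$, passing from $(x,\nu)$ to $(\tilde x,\tilde\nu)$ costs at most $CL^2$. The first coordinate contributes at most $\sqrt L$. The second contributes at most $CL$, because $|\lambda|\Psi'(\lambda)$ is bounded. The third contributes $\int|u-\nabla y|\,d\mu_t\le m\|N_t\|$. □

We record a consequence. If $t$ ranges over a fixed compact subset of $O$, $Z(t)\ge1/(2K)$, and $R=o(L)$, then for small $L$,

$$\tfrac12N_t\le N_{t'}\le2N_t\qquad\text{whenever }|t'-t|\le R.\tag{4.9}$$

**Lemma 4.3.** *Let $\Phi\in L^1(\Omega)$ and $M>0$. For a.e. $t_0\in O$, the function $Z$ is bounded below on $D(t_0,ML)$ by a positive number independent of small $L$, and*

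$$\sup_{t\in D(t_0,ML)}\int\omega(t,t')\,|\Phi(t')-\Phi(t_0)|\,dt'\to0.\tag{4.10}$$

*Moreover, for a.e. $t_0\in O$ and all $v$,*

$$j(t_0)\to(t_0,x(t_0),\nabla x(t_0)),\qquad N_{t_0}(v)\to\int|\langle u-\nabla x(t_0),v\rangle|\,d\nu_{t_0}(u).$$

*Proof.* For a.e. $t_0$, the mean of $|x-x(t_0)|$ over $D(t_0,R)$ is $O(R)$. Hence there is $C$ such that, for $t\in D(t_0,ML)$, the set $\{|\tilde x-x(t_0)|\le CL\}$ carries at least $9/10$ of the measure $\rho(t'-t)\,dt'$. Since $1/2\le\Psi(\lambda)\le3/4$, equation (4.2) forces $|y(t)-x(t_0)|\le(C+2)L$. Thus $Z(t)\ge\frac9{10}\Psi'(2C+2)$.

It follows that $\omega(t,t')\le C'L^{-m}e^{-|t'-t_0|/L}$, which gives (4.10) at Lebesgue points of $\Phi$. The remaining assertions follow by applying (4.10) to $\nabla x$ and to the functions $t'\mapsto\int|\langle u,v\rangle-c|\,d\nu_{t'}$ with rational $v$ and $c$. □

## 5. Auxiliary lemma on oscillations

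Fix $\sigma\in(0,1]$ and let $\ell=\ell(L)=o(L)$. A *cell* is a triple $(\beta,\tau,n)$, where $\beta:\Omega\to[0,1]$ is Lipschitz with compact support in $O$, $\tau$ is $C^1$ near $\operatorname{supp}\beta$, and $n$ is a unit vector. We require that, a.e. on $\operatorname{supp}\beta$ and for all $v$,

$$\ell|\partial_v\beta|\le N_t(v),\qquad \sigma|\partial_v\tau|\le N_t(v),\qquad |\nabla\tau-n|\le\tfrac12.\tag{5.1}$$

**Lemma 5.1.** *For each small $L$, let a finite family of cells with disjoint supports be given. Let $P$ be the set of all $t$ such that one of the functions $\beta$ equals 1 on $D(t,\ell)$. Then*

$$\sigma\operatorname{mes}P\le128\kappa+C\ell^{-r}L^2+o(1),$$

*where $C$ is independent of the cells, of $\sigma$, and of $\ell$.*

*Proof.* Let $\Phi=\frac18\sigma\ell\sum\beta e^{i\tau/\ell}$, where the sum is over the cells, and let $\phi$ be its real or imaginary part. By (5.1), $\nabla\phi(t)\in\frac14\Pi_t$ a.e. in $O$.

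The function $F$ is the infimum of the convex combinations $\sum c_lf(t,x,u+u_l)$ with $\sum c_lu_l=0$. Hence (2.2) implies

$$F(t,w+w')+F(t,w-w')\le2F(t,w)+C|w'|^2.\tag{5.2}$$

We claim that every $p\in\frac14\Pi_t$ satisfies

$$F(t,y,\nabla y+p)+F(t,y,\nabla y-p)\le2\int f(t,y,u)\,d\mu_t(u)+CL^2.\tag{5.3}$$

Comparing support functions, we can write $p=p_1+p_2$, where $|p_2|\le L/4$ and $p_1=\int\xi(u)(u-\nabla y)\,d\mu_t$ with $|\xi|\le1/4$. Let $\bar\xi=\int\xi\,d\mu_t$. The measures $(1\pm2(\xi-\bar\xi))\mu_t$ are probability measures with barycenters $\nabla y\pm2p_1$. By Jensen's inequality, (5.3) holds with $2p_1$ in place of $p$. By (5.2) and Jensen's inequality, it holds with $2p_2$ in place of $p$. Convexity proves the claim.

Now put

$$z_\vartheta=L\chi_1\sin\alpha,\qquad \alpha=\phi/L+\vartheta,\qquad \vartheta\in[0,2\pi].$$

Then $\nabla z_\vartheta=\cos\alpha\,\nabla\phi+L\sin\alpha\,\nabla\chi_1$. For fixed $t$, average $F(t,y+z_\vartheta,\nabla y+\nabla z_\vartheta)$ over $\vartheta$. Pairing $\alpha$ with $-\alpha$ and using (5.2) removes both terms containing $\sin\alpha$, at a cost of $CL^2$. Next pair $\alpha$ with $\alpha+\pi$ and use (5.3), or Jensen's inequality outside $O$. This bounds the average by $\int f(t,y,u)\,d\mu_t+CL^2$.

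By Lemma 4.1, the mean of $E(y+z_\vartheta)$ is therefore at most $CL^2$. Since $E\ge0$, some $\vartheta\in[0,\pi/3]$ satisfies $E(y+z_\vartheta)\le CL^2$. Also $E(y)\le CL^2$.

Let $\mathfrak m_\ell$ be a standard even mollifier supported in $D(0,\ell/2)$. Let $e$ be the unit direction of $\mathfrak m_\ell*\nabla z_\vartheta$, with $e=0$ where this vector vanishes. Apply (3.2) to $y+z_\vartheta$, $y$, and $\psi=\mathfrak m_\ell*e$. Since $\|\psi\|_{C^r}\le C\ell^{-r}$,

$$\|\mathfrak m_\ell*\nabla z_\vartheta\|_1\le\kappa+C\ell^{-r}L^2.$$

By $|\phi|\le\ell=o(L)$ and (4.5), we have $\|\nabla z_\vartheta-\cos\vartheta\,\nabla\phi\|_1=o(1)$. As $\cos\vartheta\ge1/2$, adding the results for both choices of $\phi$ gives

$$\|\mathfrak m_\ell*\nabla\Phi\|_1\le4\kappa+C\ell^{-r}L^2+o(1).$$

Finally, let $t\in P$. On $D(t,\ell/2)$ we have $\partial_n\Phi=\frac18i\sigma e^{i\tau/\ell}\partial_n\tau$, with $\partial_n\tau\ge1/2$ and $|\tau-\tau(t)|\le3\ell/4$. Since $\cos(3/4)>1/2$, it follows that $|\mathfrak m_\ell*\nabla\Phi|(t)\ge\sigma/32$. □

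## 6. Proof of Proposition 3.2

Let $\Sigma$ be $\{s>\delta\}$ in assertion (1) and $\{s_*>\delta\}$ in assertion (2). We may assume that $\operatorname{mes}\Sigma>0$. Choose $O'\Subset O\Subset\Omega$ with $\operatorname{mes}(\Sigma\cap O')>\frac34\operatorname{mes}\Sigma$.

By Lemma 4.3, there is $K$ such that for every small $L$ there is a set $Y\subset\Sigma\cap O'$ with $\operatorname{mes}Y\ge\frac23\operatorname{mes}\Sigma$ and the following properties. Every $t_0\in Y$ satisfies $Z(t_0)\ge1/K$ and $\|N_{t_0}\|\le K$. In addition,

$$\|N_{t_0}\|>\delta/m\ \text{ in assertion (1)},\qquad \operatorname{dist}(j(t_0),\mathcal C)>\delta\ \text{ in assertion (2)}.$$

*Proof of (1) for $r<1$.* Choose $\epsilon>0$ with $r(2+\epsilon)<2$. Put $R=L^{1+\epsilon}$ and $\ell=LR$. For $t_0\in Y$, let $n$ maximize $N_{t_0}$ on the unit sphere. Then $\|N_{t_0}\|n\in\Pi_{t_0}$. By (4.9), the function $\tau=\langle n,t\rangle$ satisfies (5.1) on $\overline{D(t_0,3R)}$ with $\sigma=\delta/(2m)$.

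Take a maximal $7R$-separated subset of $Y$. For each of its points put

$$\beta(t)=\min\{1,(3-|t-t_0|/R)_+\}.$$

Since $\ell|\partial_v\beta|\le L|v|$, we obtain cells with disjoint supports. The set $P$ contains the balls $D(t_0,R)$, so $\operatorname{mes}P\ge7^{-m}\operatorname{mes}Y$. As $\ell^{-r}L^2\to0$, Lemma 5.1 gives the assertion. □

*Proof of (1) for $m=2$, $r=1$.* Fix $M\ge1$, and put $R=ML$ and $\ell=LR$. For each $t'$, let $l\in\{1,2\}$ maximize $\int|u_l-\partial_lx(t')|\,d\nu_{t'}$. Set

$$\xi=\tfrac12\operatorname{sgn}(u_l-\partial_lx(t')),\qquad \bar\xi=\int\xi\,d\nu_{t'},\qquad e(t')=\int(\xi-\bar\xi)\,u\,d\nu_{t'}.$$

Then $|e|\ge s/4$, and $|\langle e(t'),v\rangle|\le\int|\langle u-c,v\rangle|\,d\nu_{t'}$ for every vector $c$. Consequently the $C^1$ field $p(t)=\int\omega(t,t')e(t')\,dt'$ satisfies $p(t)\in\Pi_t$.

We have $\nabla p=\int(e(t')-e(t_0))\otimes\nabla_t\omega\,dt'$. By (4.6) and Lemma 4.3, for a.e. $t_0$,

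$$|p-e(t_0)|+R|\nabla p|\to0\quad\text{uniformly on }D(t_0,4R).$$

Let such a point $t_0$ lie in $\Sigma$, and put $n=e(t_0)/|e(t_0)|$. Define $\tau(t)$ by requiring that the trajectory of $p^\perp$ through $t$ meet the line $t_0+\mathbb Rn$ at $t_0+\tau(t)n$. In the variable $(t-t_0)/R$, the field $p^\perp$ converges in $C^1$ to a nonzero constant. Hence, for small $L$, the function $\tau$ is defined and $C^1$ near $\overline{D(t_0,3R)}$, its gradient is parallel to $p$, and $\nabla\tau\to n$ uniformly. Thus $\tau$ satisfies (5.1) with $\sigma=\delta/8$.

For small $L$, this holds for all $t_0\in Y$ outside a set of measure $o(1)$. Using the same covering and the same functions $\beta$ as before, we obtain

$$\delta\operatorname{mes}\Sigma\le C_0\kappa+C/M,$$

where $C$ does not depend on $M$. Let $M\to\infty$. □

*Proof of (2).* Choose $1<q_1<q_2<q_3<q_4<2$, depending only on $r$, with $rq_4<2$. Put $R_i=L^{q_i}$ and $\ell=R_4$.

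Define the length of a Lipschitz path $c$ in $O$ as $\int N_c(\dot c)$. Let $d$ be the resulting metric, and let $B(t,R)$ denote its open balls. Fix $t_0\in Y$. All estimates below are uniform in $t_0$. Call a path *short* if it starts at $t_0$ and has length at most $8R_1$.

*Step 1. Short paths stay away from $\mathcal C$.* By (4.7) and a continuity argument, $j$ and $\log Z$ vary by at most $CR_1/L=o(1)$ along a short path. Hence short paths stay in a fixed compact subset of $O$. By (4.8), along them

$$Z\ge1/(2K),\qquad \|N_t\|\ge\delta/4.\tag{6.1}$$

*Step 2. The norms turn slowly.* Let $G_t(v)$ be the mean of $\langle p,v\rangle^2$ over $p\in\Pi_t$. Shrink $\Pi_t$ by the factor $1/4$ about a point where $\langle p,v\rangle$ is maximal. On the resulting subset, $\langle p,v\rangle\ge N_t(v)/2$. Therefore

$$N_t(v)/8\le\sqrt{G_t(v)}\le N_t(v).\tag{6.2}$$

If $N_t$ and $N_{t'}$ agree within a factor $c$, then $G_t$ and $G_{t'}$ agree within the factor $c^6$. Hence, where $Z>1/(4K)$, inequality (4.7) and polarization give

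$$|\nabla_tG_t(v,v')|\le CL^{-1}\sqrt{G_t(v)G_t(v')}.$$

Choose orthonormal coordinates centered at $t_0$ in which $G_{t_0}$ is diagonal, with the larger entry second. Write

$$G_t(v)=\eta^2v_1^2+\Lambda^2(v_2-bv_1)^2,$$

where $\eta,\Lambda>0$ and $b$ depend on $t$. Here $\Lambda^2=G_t(e_2)$ and $\eta^2=\min_cG_t(e_1+ce_2)$, so $|\nabla\log\Lambda|+|\nabla\log\eta|\le C/L$. Differentiating the identity $G_t(e_1+be_2,e_2)=0$ as well, we obtain

$$|\nabla b|+|\nabla(\eta/\Lambda)|\le CL^{-1}\eta/\Lambda.\tag{6.3}$$

At $t_0$ we have $b=0$ and $\eta/\Lambda\le1$. As long as $|b|\le1$ and $\eta/\Lambda\le2$ on a short path, (6.1) and (6.2) give $\Lambda\ge\delta/80$ and $\eta|v|\le4N_t(v)$. By (6.3), $b$ and $\eta/\Lambda$ then vary by at most $CR_1/L$. By continuity, along every short path,

$$b=o(1),\qquad \Lambda\ge\delta/80.\tag{6.4}$$

*Step 3. A phase function on $B(t_0,R_2)$.* Solve $\zeta'=b(t_1,\zeta)$ with $\zeta(0)=0$, and put

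$$\Gamma(t_1)=(t_1,\zeta(t_1)),\qquad \alpha(t_1)=\int_0^{t_1}\eta\circ\Gamma,\qquad \tau(t)=t_2-\zeta(t_1).$$

By (6.2), the arc of $\Gamma$ between $0$ and $t_1$ has length at most $8|\alpha(t_1)|$. Steps 1 and 2 therefore allow us to continue $\Gamma$ in both directions until $\alpha=\pm R_1$. Consider the tube

$$T=\{t:|\alpha(t_1)|<R_1,\ |\tau(t)|<R_1\}.$$

Every $t\in\bar T$ is within distance $R_1=o(L)$ of $\Gamma(t_1)$. Hence $\bar T\subset O$, and (4.9), (6.2), and (6.4) imply

$$2N_t(v)\ge\sqrt{G_{\Gamma(t_1)}(v)}\ge\max\Big\{|\partial_v\alpha|,\ \frac\delta{80}|\partial_v\tau|\Big\}.$$

A path from $t_0$ to $\partial T$ thus has length at least $\delta R_1/160>R_2$, so $B(t_0,R_2)\subset T$. Since $\nabla\tau=(-b\circ\Gamma,1)$, the function $\tau$ satisfies (5.1) on this ball with $n=e_2$ and $\sigma=\delta/160$.

*Step 4. Selection of cells.* By (4.9), $B(t_0,R_3)$ contains $D(t_0,R_3/(2K))$. Its measure is therefore at least $L^5$ for small $L$. Put $A=20^{6/(q_3-q_2)}$. There is $R=R(t_0)\in[R_3,R_2/20]$ such that

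$$\operatorname{mes}B(t_0,20R)\le A\operatorname{mes}B(t_0,R).\tag{6.5}$$

Otherwise, iteration would give $\operatorname{mes}B(t_0,R_2)\ge A^{-1}L^{-6}L^5$, which exceeds $\operatorname{mes}\Omega$ for small $L$.

By the Vitali covering lemma in $(O,d)$, we can select disjoint balls $B(t_0,4R)$ such that the balls $B(t_0,20R)$ cover $Y$. The selected family is finite, since each ball has measure at least $L^5$. For each of its members put

$$\beta(t)=\min\{1,(3-d(t,t_0)/R)_+\}.$$

Then $|\partial_v\beta|\le N_t(v)/R$ a.e., and $\ell\le R$. Together with Step 3, this gives cells with disjoint supports.

If $t\in B(t_0,R)$ and $\|N_t\|\le R_3/(2\ell)$, then (4.9) gives $D(t,\ell)\subset B(t_0,2R)$, so $t\in P$. By (4.5), the set where $\|N_t\|>R_3/(2\ell)$ has measure $o(1)$. Hence (6.5) yields

$$\operatorname{mes}P\ge A^{-1}\operatorname{mes}Y-o(1).$$

Since $\ell^{-r}L^2\to0$ and $A$ depends only on $r$, Lemma 5.1 completes the proof. □

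## 7. Proof of Theorems 2.1 and 2.2

*Existence and uniqueness.* Let $m=2$, $r<2$, and $g\in\bigcap_j\mathcal O_{1/j}$. By Lemma 3.1, $S(g)$ consists of one function $x_g$. Choose smooth $g_j\in\mathcal O_{1/j}$ with $g_j\to g$, and choose $x_j\in S(g_j)$. By the same lemma, $x_j\to x_g$ in $W^{1,1}$. By Proposition 3.2(2),

$$\operatorname{dist}\big((t,x_j(t),\nabla x_j(t)),\mathcal C_{g_j}\big)\to0\quad\text{in measure}.$$

Pass to a subsequence along which both convergences hold a.e. By (3.1), $f_{g_j}-F_{g_j}\to f_g-F_g$ locally uniformly. Hence $(t,x_g(t),\nabla x_g(t))\in\mathcal C_g$ a.e., and by (R1), $x_g$ is the unique solution. This proves Theorem 2.1(2) and the same assertion for $\mathcal M_k^r$.

*A criterion for well-posedness.* Put $\varrho(x,x')=\int_\Omega\min\{1,|\nabla x-\nabla x'|\}\,dt$ and

$$v(g)=\lim_{\epsilon\downarrow0}\operatorname{diam}_\varrho\{x\in\mathcal X:I_g(x)\le V(g)+\epsilon\}.$$

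By (3.1), $v$ is upper semicontinuous.

Suppose that $v(g)=0$. A sequence $\{x_j\}$ as in the definition of well-posedness is bounded in $W^{1,2}$ and is minimizing for $I_g$. Its gradients therefore converge in measure. By Fatou's lemma the limit is a solution $x_g$, and this solution is unique. Applying Fatou's lemma to a nonnegative integrand $f_g-c|u|^2+C(1+|x|)$, we get $\limsup\|\nabla x_j\|_2\le\|\nabla x_g\|_2$. Thus $x_j\to x_g$ in $W^{1,2}$, and $(P_g)$ is well-posed.

*The cases $r<1$ and $m=2$, $r=1$.* Let $\kappa<1$ and let $g\in\mathcal O_\kappa$ be smooth. If a minimizing sequence $\{x_j\}$ generates the pair $(x,\nu)$, then Proposition 3.2(1) with $\delta=\sqrt\kappa$ gives

$$\lim\varrho(x_j,x)\le\int_\Omega\min\{1,s\}\,dt\le(\operatorname{mes}\Omega+C_0)\sqrt\kappa.$$

By (R2) and Lemma 3.1, $v(g)\le\kappa+2(\operatorname{mes}\Omega+C_0)\sqrt\kappa$. Hence each open set $\{v<1/j\}$ is dense, and $v=0$ generically. This proves Theorem 2.1(1), and Theorem 2.2 for $r<1$.

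*The space $\mathcal M_k^r$ with $m=2$, $r<2$.* Let $\gamma\in C_c^\infty(\mathbb R^m)$ be a function of $u$ alone. Since $V$ is concave and continuous, the function

$$g\mapsto\inf_{\epsilon>0}\epsilon^{-1}\big(2V(g)-V(g+\epsilon\gamma)-V(g-\epsilon\gamma)\big)$$

is nonnegative and upper semicontinuous. It vanishes at all but countably many points of each line parallel to $\gamma$. Thus $V$ is generically differentiable in the direction $\gamma$. Every optimal pair satisfies

$$V(g+\epsilon\gamma)\le V(g)+\epsilon\iint\gamma\,d\nu_t\,dt,\qquad\epsilon\in\mathbb R,$$

so the double integral equals this derivative.

Let $\gamma$ range over a countable uniformly dense family. We conclude that, for generic $g$, the measure $\int_\Omega\nu_t\,dt$ is the same for all optimal pairs. By the first part of the proof, generically all these pairs have first component $x_g$, and one of them is $(x_g,\delta_{\nabla x_g})$. Comparing second moments shows that there is no other. By (R2), $v(g)=0$. □

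## 8. Proof of Theorem 2.3

In this section $\mathcal X=W_0^{1,2}(\Omega)$ and $r\ge1$. Hence $\int\langle a,\nabla x\rangle=\int hx$, where $h=-\operatorname{div}a$.

*Proof of (1).* Let $u_0,\dots,u_m$ be the vertices of a simplex containing $D(0,3)$. Let $W\ge0$ be a smooth function that vanishes exactly at these vertices, has positive definite Hessians there, and equals $|u|^2$ for large $|u|$. We take the Bolza-type integrand $f=W(u)+x^2$. Let $a$ and $\gamma$ be small in $C^2$.

For small $p$, let $H_i(t,x,p)$ be the minimum of $W+\gamma-\langle p,u\rangle$ over a fixed small ball about $u_i$. The minimum point is unique and is a $C^1$ function of $(t,x,p)$. The gradient of $H_i$ is $(\gamma_t,\gamma_x,-u)$ evaluated at that point, so $H_i$ is $C^2$.

The $u_i$ are affinely independent. By the implicit function theorem, the equations $H_i(t,x,\beta)=\alpha$, $i=0,\dots,m$, determine functions $\alpha(t,x)$ and $\beta(t,x)$ whose $C^2$ norms tend to zero with $\|\gamma\|_{C^2}$. We have $W+\gamma\ge\alpha+\langle\beta,u\rangle$, with equality exactly at $m+1$ points close to the $u_i$. Therefore

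$$Q=(W+\gamma)^{**}-\alpha-\langle\beta,u\rangle\ge0,$$

and for $|u|\le2$ we have $Q=0$ and $F_g<f_g$.

Integration by parts gives

$$\bar I_g(x)=\int_\Omega\big(U(t,x)+Q(t,x,\nabla x)\big)dt,\qquad U=x^2+hx+\alpha-\int_0^x\operatorname{div}_t\beta(t,\zeta)\,d\zeta.$$

The function $U_x-2x$ is small in $C^1$. Thus $U(t,\cdot)$ is strictly convex, and its minimum point $\bar x(t)$ is small in $C^1$.

Fix a ball $D(t_0,2R)\Subset\Omega$ and put $x^\pm=\bar x\pm(|t-t_0|-R)_+$. For small $g$, we have $|\nabla x^\pm|\le2$, and $x^-<0<x^+$ near $\partial\Omega$. Replacing $x$ by $\min\{x^+,\max\{x,x^-\}\}$ preserves $\mathcal X$ and does not increase $Q$. It strictly decreases $U$ wherever it changes $x$. Hence every $x\in S(g)$ equals $\bar x$ on $D(t_0,R)$. There $F_g<f_g$, so by (R1) there is no solution. □

*Proof of (2) and (3).* In both cases we use a functional

$$I_0(x)=\int_\Omega\Big(\frac12\sum_j(Y_jx)^2+W(\partial_mx)\Big)dt,$$

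where the coefficients of the vector fields $Y_j$ do not depend on $t_m$.

In case (2), take

$$Y_2=\partial_2+t_1\partial_m,\qquad Y_j=\partial_j\ \ (j<m,\ j\ne2),\qquad W(q)=\frac{(q^2-1)^2}{1+q^2}.$$

In case (3), take $Y_1=\partial_1$ and $Y_2=\sqrt{\Theta(t_1)}\,\partial_2$. Let $W\ge0$ be smooth and convex, with quadratic growth and bounded $W''$, and let it vanish exactly on $[-1,1]$. To define $\Theta$, fix a nonzero function $0\le\Theta_0\in C_c^\infty(0,1)$, put $b_j=2^{-j}j^{-2}$, and set

$$\Theta(t_1)=\sum_{j\ge2}j^{-2}b_j^2\sum_{l\in\mathbb Z}\Theta_0\Big(\frac{t_1-l2^{-j}}{b_j}\Big).$$

The series converges in $C^2$. Since $\sum_{j\ge2}j^{-2}<1$, the set $\{\Theta=0\}$ has positive measure. After translating $\Theta$, we may assume that $\{t\in\Omega:\Theta(t_1)=0\}$ has positive measure. An interval of length $R\le1/2$ contains a full bump with $2^{-j}\ge R/4$. Hence, with $\alpha=\min\{1,r-1\}>0$, the integral of $\Theta$ over such an interval is at least $cR^{3+\alpha}$.

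Both integrands are regular. Fix $\chi\in C_c^\infty(\Omega)$. We claim that

$$\sup_{x\in S(g)}\|\chi\,\partial_mx\|_2\to0\qquad\text{as }\|a\|_{C^r}\to0.\tag{8.1}$$

Let $\|a\|_{C^r}\le1$ and $x\in S(g)$, and extend $x$ by zero. Comparison with $0$ and the Poincaré inequality in $t_1$ give $\|x\|_2\le C\|h\|_2$ and $\|\nabla x\|_2\le C$. With $\pi=(W^{**})'(\partial_mx)$, the Euler equation is

$$\int\Big(\sum_jY_jx\,Y_j\varphi+\pi\,\partial_m\varphi+h\varphi\Big)dt=0,\qquad\varphi\in W_0^{1,2}(\Omega).$$

For small $\epsilon>0$, let $\Delta_\epsilon x=x(\cdot+\epsilon e_m)-x$ and $z=\Delta_\epsilon x$, so that $\|z\|_2\le C\epsilon$. Apply $\Delta_\epsilon$ to the equation and test it with $\chi^2z$. We have

$$Y_jz\,Y_j(\chi^2z)=(Y_j(\chi z))^2-z^2(Y_j\chi)^2.$$

Since $(W^{**})'$ is monotone and Lipschitz, $\Delta_\epsilon\pi\,\partial_mz\ge c|\Delta_\epsilon\pi|^2$. Hence $\int\Delta_\epsilon\pi\,\partial_m(\chi^2z)\ge-C\epsilon^2$. Put $y=\chi x$. As $\|\Delta_\epsilon y-\chi z\|_{W^{1,2}}\le C\epsilon$, we obtain

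$$\frac12\sum_j\|Y_j\Delta_\epsilon y\|_2^2\le C\epsilon^2-\int\chi^2\,\Delta_\epsilon h\,\Delta_\epsilon x\,dt.\tag{8.2}$$

Let $\hat y$ be the Fourier transform of $y$ in $t_m$, with dual variable $\xi$. Since $\|x\|_2\to0$, it suffices for (8.1) to show that

$$T(\epsilon_0)=\int_{|\xi|\ge1/\epsilon_0}\xi^2|\hat y|^2$$

tends to zero as $\epsilon_0$ and $\|a\|_{C^r}$ tend to zero.

In case (2), the transformed operators $Y_1,Y_2$ are skew-symmetric and have commutator $i\xi$. Hence the left side of (8.2) is at least $c\int|\xi|\,|e^{i\epsilon\xi}-1|^2|\hat y|^2$. Moving the difference from $h$, we have

$$\int\chi^2\Delta_\epsilon h\,\Delta_\epsilon x=\int h\chi^2\,\Delta_{-\epsilon}\Delta_\epsilon x+O(\epsilon^2).$$

Multiply (8.2) by $\epsilon^{-2}$, integrate over $(\epsilon',\epsilon_0)$, and let $\epsilon'\to0$. The multiplier $\int_0^{\epsilon_0}|e^{i\epsilon\xi}-1|^2\epsilon^{-2}d\epsilon$ is at most $C|\xi|$, and it is at least $c|\xi|$ when $|\xi|\ge1/\epsilon_0$. Therefore $T(\epsilon_0)\le C\epsilon_0+C\|h\|_2$.

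In case (3), the Poincaré inequality on an interval of length $R\le1/2$, with the mean taken against $\Theta$, gives

$$\int|\varphi|^2\le2R^2\int|\varphi'|^2+CR^{-2-\alpha}\int\Theta|\varphi|^2.$$

Take $R=|\xi|^{-1/2}$ and sum over a partition of $\mathbb R$. For $|\xi|\ge4$ this yields

$$\int\big(|\varphi'|^2+\xi^2\Theta|\varphi|^2\big)\ge c|\xi|^{1-\alpha/2}\int|\varphi|^2.$$

The right side of (8.2) is at most $C\epsilon^{1+\alpha}$. Consequently,

$$\int_{1\le\epsilon|\xi|\le2}\xi^2|\hat y|^2\le C\epsilon^{\alpha/2}.$$

Summing over $\epsilon=2^{-l}\epsilon_0$, $l\ge0$, gives $T(\epsilon_0)\le C\epsilon_0^{\alpha/2}$. Thus (8.1) holds in both cases.

In case (2), $W>W^{**}=0$ on $(-1,1)$. A solution of $(P_g)$ would therefore satisfy $|\partial_mx|\ge1$ a.e., which contradicts (8.1) for small $a$.

In case (3), the integrand is convex, so every $x\in S(g)$ solves $(P_g)$. By (8.1), for small $a$ the set

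$$\Sigma=\{t\in\Omega:\Theta(t_1)=0,\ |\partial_2x(t)|\le1/2\}$$

has positive measure. Choose $\beta_j\in C_c^\infty(\Omega;[0,1])$ converging to $\mathbf 1_\Sigma$ in $L^2$, and put

$$x_j=x+\frac{\beta_j\sin(l_jt_2)}{2l_j},$$

where $l_j\to\infty$ sufficiently fast. Then $x_j\to x$ in $L^2$ and

$$\nabla x_j-\nabla x-\tfrac12\mathbf 1_\Sigma\cos(l_jt_2)\,e_2\to0\quad\text{in }L^2.$$

The oscillating term does not change the value of $f$, and $\int hx_j\to\int hx$. Hence $\{x_j\}$ is a minimizing sequence, and its gradients do not converge in measure. □
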